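# What a Local Stationary Estimate Computes, *Without Mixing*

Claude

*Autonomous unpublished manuscript*

## Abstract

The local algorithm of Lee, Ozdaglar and Shah estimates the stationary probability of a state by the reciprocal of its truncated mean return time. This value is always an upper bound, and it is accurate when the Markov chain mixes well. We ask what it measures otherwise, and what the values at all states add up to. The answer is that each *trap*, a set that the walk is slow to leave, receives its own unit of probability.

Wherever doubling the truncation threshold barely changes the estimate, the estimate is close to the stationary probability conditioned on a trap. One family of disjoint traps serves all such states. On a finite state space, the total excess mass is at most a constant times a weighted count of disjoint traps. For reversible chains, the total mass and the count agree up to constants. Behind this is a new spectral inequality: for every finite irreducible chain, every Schatten norm of the fundamental matrix equals the corresponding norm of the trap exit times, up to absolute constants. The logarithmic loss of higher-order Cheeger inequalities does not appear.

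## 1 Introduction

A Markov chain with a very large state space can often be explored only near a state of interest. Lee, Ozdaglar and Shah [1] showed that this is enough to bound the stationary probability $\pi_i$ of an anchor state $i$ from above. Their algorithm samples the return time $T_i$, cuts it off at a threshold $\theta$, and doubles $\theta$ from one round to the next. Up to sampling error, it outputs

$$\hat\pi_i(\theta)=\frac{1}{\mathbb E_i[\min(T_i,\theta)]}\ \ge\ \pi_i .$$

Their accuracy guarantees depend on mixing, and their Clique-Cycle example shows that some such assumption is needed. A user who sees only a neighborhood cannot check it. If the algorithm is run from every anchor, the outputs may sum to far more than one.

In this paper, we ask what the excess mass means. Call the mean exit time of a set, from a stationary start inside it, the *depth* of the set. We give three answers.

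First, suppose that $\hat\pi_i(\theta)$ and $\hat\pi_i(2\theta)$ agree within a factor $1+\eta$, which the algorithm can observe. Then $\hat\pi_i(\theta)=(1\pm 14\eta)\,\pi_i/\pi(A)$ for a set $A\ni i$ of depth $\Omega(\theta/\eta)$. The sets assigned to different anchors are identical or disjoint. Independent runs therefore solve one common problem, for the chain in which these sets are sealed off.

Second, let $\tau_k$ be the largest depth that $k$ disjoint sets can all attain. On a finite state space,

$$\sum_i\big(\hat\pi_i(\theta)-\pi_i\big)\le C\sum_{k\ge2}\min(1,\tau_k/\theta).$$

For reversible chains, $\sum_i\hat\pi_i(\theta)$ is also at least a constant times the sum on the right.

Third, the fundamental matrix $Z$, which controls the error bounds in [1], satisfies

$$\|Z\|_{S_p}\asymp\Big(\sum_{k\ge2}\tau_k^{\,p}\Big)^{1/p}\qquad(1\le p\le\infty).$$

The constants are absolute, and reversibility is not needed. In particular, Kemeny's constant $\operatorname{tr}Z$ of a reversible chain is within a constant factor of $\sum_{k\ge2}\tau_k$.

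The first result is proved by a renewal argument. For the other two, we show that the level sets of a smoothed transition kernel form a fractional packing of traps, and we round this packing.

**Related Work.** Later algorithms for a single stationary probability include the bidirectional method of Banerjee and Lofgren [2] and the collision method of Bressan, Peserico and Pretto [3]. Their guarantees also depend on mixing. Sets that hold the walk and bring it back repeatedly to one state are the valleys of metastability theory, as in Beltrán and Landim [4]. Here they are deduced from two locally observable numbers.

Avena and Gaudillière [5] study a random spanning forest whose root probabilities are the geometrically truncated analogues of $\hat\pi_i$. For reversible chains, each root is distributed as $\pi$ conditioned on its tree. Their partition is random, and its blocks need not be deep.

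The case $p=\infty$ of the third result is essentially Hermon's characterization of the relaxation time by stationary hitting times [6], which settled a conjecture of Aldous and Fill. Comparing the chain with its version sampled at geometric times is also an idea from that work. Chatterjee [7] proposed the singular values of $I-P$ as a notion of spectral gap for non-reversible chains.

For $k$ sets, the comparison with the spectrum goes back to Miclo [8]. The strongest tools are the higher-order Cheeger inequalities [9, 10], recently sharpened by Li [11]. Combined with Lemma B.1 below, they compare $\tau_k$ with the corresponding singular value of $Z$ up to a factor $\log k$. That factor is necessary term by term. To our knowledge, it was not known to vanish on summation, even for reversible chains and $p=1$.

Grigor'yan and Yau [12] bound higher eigenvalues without a logarithm, assuming self-adjointness and a Faber–Krahn inequality. Our comparison of consecutive traces follows an idea of Arora, Barak and Steurer [13], who use it to find one small non-expanding set.

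## 2 Setup, problem statement & algorithm

Let $\{X_t\}$ be an irreducible, positive recurrent Markov chain on a countable set $\Sigma$, with transition matrix $P$ and stationary distribution $\pi$. We assume neither aperiodicity nor reversibility. Let $T_i=\min\{t\ge1:X_t=i\}$. Decomposing by the last visit to $i$ in $[1,\theta]$ gives Kac's identity

$$q_i(\theta):=\mathbb P_\pi(T_i\le\theta)=\pi_i\sum_{t=0}^{\theta-1}\mathbb P_i(T_i>t)=\frac{\pi_i}{\hat\pi_i(\theta)}. \tag{1}$$

Thus $q_i$ is nondecreasing and concave, with $q_i(0)=0$.

For a nonempty set $A$, the *exit time* and the *depth* are

$$\zeta_A=\min\{t\ge0:X_t\notin A\},\qquad \tau(A)=\sum_{x\in A}\frac{\pi_x}{\pi(A)}\,\mathbb E_x[\zeta_A].$$

When $|\Sigma|=n$ with $2\le n<\infty$, let $\tau_k$ be the maximum of $\min_{j\le k}\tau(A_j)$ over disjoint nonempty sets $A_1,\dots,A_k$. Then $\infty=\tau_1>\tau_2\ge\dots\ge\tau_n\ge1$.

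In the finite case, norms and adjoints are taken in $\ell^2(\pi)$. Let $L=I-P$ have singular values $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$. The *fundamental matrix* $Z$ inverts $L$ on functions of mean zero and vanishes on constants. For aperiodic chains, $Z=\sum_{t\ge0}(P^t-\mathbf 1\pi^T)$. Its nonzero singular values are $z_k=1/\sigma_k$ for $k\ge2$, and its Schatten norm $\|Z\|_{S_p}$ is their $\ell^p$ norm. We set $z_1=\infty$.

### 2.1 Problem Statement

Given an arbitrary chain and a threshold $\theta$, is $\hat\pi(\theta)$ the right answer for some related chain? What determines its total mass?

The related chains are obtained by *sealing* a family $\mathcal W$ of disjoint sets. From a state of $A\in\mathcal W$, the sealed chain moves to the next state of $A$ that the original chain would visit. Elsewhere it follows $P$. The two chains can thus be coupled to agree until the walk first leaves a member of $\mathcal W$.

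Let $\pi_i^\star$ be the reciprocal of the mean return time to $i$ in the sealed chain. The chain watched on $A$ has stationary distribution $\pi(\cdot\mid A)$, so

$$\pi_i^\star=\pi_i/\pi(A)\qquad\text{for } i\in A\in\mathcal W.$$

If $\mathcal W$ is nonempty, all other states are transient and have $\pi_i^\star=0$. If $\mathcal W$ is empty, then $\pi^\star=\pi$.

Given $\theta$ and a tolerance $\eta$, call a state $i$ *settled* if

$$\hat\pi_i(\theta)\le(1+\eta)\,\hat\pi_i(2\theta).$$

### 2.2 Algorithm

We keep the estimator of [1] and change only the choice of threshold, which is random and shared by all anchors.

---

**Input:** $\Delta,\alpha\in(0,1)$, a tolerance $\eta\in(0,1/100]$, and an integer $\theta_0\ge1$.

**Step 1 (Choose a Threshold, Once)** Let $K=\lceil\frac2\alpha(1+\frac2\eta\ln\frac1\Delta)\rceil$. Draw $J$ uniformly from $\{0,\dots,K-1\}$ and set $\theta=2^J\theta_0$.

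**Step 2 (Sample at an Anchor)** For an anchor $i$, draw $N=\lceil3\theta\eta^{-2}\ln(4/\alpha)\rceil$ independent copies of $\min(T_i,\theta)$, each starting from $i$.

**Output:** The reciprocal $\bar\pi_i$ of their average.

---

The number of steps per anchor is bounded independently of the chain, although the bound is exponential in $1/(\eta\alpha)$.

## 3 Theoretical guarantees

This section states the results and indicates why they hold. Complete proofs are in the appendices.

**Theorem 3.1.** *Let $\theta\ge1$ be an integer and let $0<\eta\le1/100$. For every irreducible, positive recurrent chain on a countable state space, there is a family $\mathcal W$ of disjoint sets that covers all settled states and has the following properties.*

1. **Correctness.** *Every settled state $j$ satisfies $|\hat\pi_j(\theta)-\pi_j^\star|\le14\eta\,\pi_j^\star$. Every state $j$ satisfies $\pi_j^\star\le\frac32\hat\pi_j(\theta)$.*

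2. **Depth.** *Every $A\in\mathcal W$ satisfies $\tau(A)\ge\theta/(25\eta)$.*

3. **Recurrence.** *If $j\in A\in\mathcal W$ is settled, then $\mathbb P_x(T_j\le4\theta)\ge\frac12$ for all $x\in A$, and $\mathbb P_j(\zeta_A\le k\theta)\le17k\eta$ for all integers $k\ge1$.*

*Conversely, if any state $j$ and set $A\ni j$ satisfy the inequalities in Part 3, then for all integers $r\ge1$,*

$$\hat\pi_j(4r\theta)\le(1+136r\eta+2^{-r})\,\hat\pi_j(8r\theta).$$

Up to factors of $\log(1/\eta)$, then, an estimate stabilizes exactly when its anchor is visited repeatedly inside a trap. Disjointness comes from a dichotomy. If one settled state reaches another within $2\theta$ steps with probability at least $1/2$, then each reaches the other with probability $1-O(\eta)$.

An estimate can drop by a factor $1+\eta$ only a bounded number of times before it falls below $\Delta$. This gives a two-sided guarantee with no mixing assumption.

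**Corollary 3.2.** *Let $\pi^\star$ be given by Theorem 3.1 for the threshold drawn in Step 1. For each anchor $i$, with probability at least $1-\alpha$,*

$$|\bar\pi_i-\pi_i^\star|\le15\eta\,\pi_i^\star+2\Delta .$$

### 3.1 Finite state space: the total mass

The next theorem accounts for all states, settled or not.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every finite irreducible chain and every integer $\theta\ge1$,*

$$\sum_i\hat\pi_i(\theta)\le1+C\sum_{k=2}^n\min\Big(1,\frac{\tau_k}{\theta}\Big).$$

*If the chain is reversible, then also*

$$\sum_i\hat\pi_i(\theta)\ge\frac1{39}\Big(1+\sum_{k=2}^n\min\Big(1,\frac{\tau_k}{\theta}\Big)\Big).$$

A trap deeper than $\theta$ contributes about one unit, however deep it is. A shallower trap contributes in proportion to its depth. It follows that at most $(2C/\Delta)\sum_{k\ge2}\min(1,\tau_k/\theta)$ states have both $\hat\pi_i(\theta)\ge\Delta$ and $\pi_i\le\Delta/2$.

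The theorem can also be used to measure traps. The values $\hat\pi_i(\theta)$ lie in $[1/\theta,1]$, so $O(\theta)$ uniformly random anchors determine their average within a constant factor. For a reversible chain, this approximates $\frac1n\sum_k\min(\tau_k,\theta)$ within a constant factor in $\mathrm{poly}(\theta)$ steps.

### 3.2 Finite state space: the fundamental matrix

Theorem 3.3 follows from the case $p=1$ of the next result.

**Theorem 3.4.** *There is an absolute constant $C$ such that the following hold for every finite irreducible chain.*

**(a)** *For every $k\ge2$, $\tau_k\le7z_k$.*

**(b)** *For every $p\in[1,\infty)$ and $\theta\in(0,\infty]$,*

$$\sum_{k=2}^n\min(z_k,\theta)^p\le C^p\sum_{k=2}^n\min(\tau_k,\theta)^p .$$

*In particular, $\frac17\|(\tau_k)_{k\ge2}\|_p\le\|Z\|_{S_p}\le C\|(\tau_k)_{k\ge2}\|_p$ for all $1\le p\le\infty$.*

Part (a) is a test function argument. For part (b), we show that the number of disjoint traps at time scale $s$ is at least a constant times the number of $z_k$ above $s$, less a penalty from the smaller $z_k$. A singular value is charged only at scales well above its own. After integration over $s$, its total charge is smaller than its contribution.

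## 4 Examples: Clique-Cycle, hypercube and directed cycle

In the Clique-Cycle chain of [1], the anchor $i$ joins a clique of $\ell$ states to a long cycle, which it enters with probability $\epsilon$. There are $n$ states in all. For $\theta\le n-\ell$,

$$\frac1{\hat\pi_i(\theta)}=1+\epsilon(\theta-1)+(\ell-1)\Big(1-\big(1-\tfrac1{2(\ell-1)}\big)^{\theta-1}\Big).$$

For large $n$, the anchor is settled when $\ell\ln(1/\eta)\ll\theta\ll\eta\ell/\epsilon$. In that range the estimate is $(1+O(\eta))/\ell$, although $\pi_i\to0$ as $n\to\infty$. The value $1/\ell$ is exactly the stationary probability of $i$ conditioned on the clique.

The hypercube shows that Theorem 3.4(b) has no termwise version. For simple random walk on $\{0,1\}^d$, we have $z_2=\dots=z_{d+1}=d/2$. The log-Sobolev inequality $\mathrm{Ent}_\pi(f^2)\le d\,\langle f,Lf\rangle$ [14] gives

$$\|f\|^2\ln(1/\pi(A))\le d\,\langle f,Lf\rangle\qquad\text{for } f \text{ supported on } A.$$

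For $f(x)=\mathbb E_x[\zeta_A]$, we have $\langle f,Lf\rangle=\pi(f)\le\|f\|^2/\tau(A)$. One of any $k$ disjoint sets has mass at most $1/k$, so $\tau_k\le d/\ln k$. The comparison therefore fails even for the sum of the $d$ largest singular values, and it does not extend to all unitarily invariant norms.

The directed cycle shows that the lower bound in Theorem 3.3 can fail without reversibility. For deterministic rotation on $n\ge\theta$ states, $\sum_i\hat\pi_i(\theta)=n/\theta$. Cutting the cycle into arcs gives $\tau_k\ge n/(2k)$, so the trap count is $\Omega((n/\theta)\ln\theta)$.

## 5 Summary

Truncated return times remain meaningful when a chain does not mix. At settled anchors they compute, consistently, the stationary probabilities of one sealed chain. Their total excess is bounded by a count of disjoint traps, and for reversible chains this count determines their total mass up to constants. The same trap depths determine every Schatten norm of the fundamental matrix, for all finite irreducible chains. We have not optimized the constants, and we do not know whether a guarantee like Corollary 3.2 is possible at cost polynomial in all parameters.

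## Appendix A. Proofs of Theorem 3.1 and Corollary 3.2

Write $q_i=q_i(\theta)$ and $h_i(x)=\mathbb P_x(T_i\le2\theta)$. For a settled state $i$, let

$$B_i=\{x:h_i(x)\ge3/4\},\qquad \mu_i=\mathbb E_i[\min(T_i,\theta)].$$

By (1), being settled means $q_i(2\theta)\le(1+\eta)q_i$. Concavity and (1) then give

$$q_i(3\theta)\le(1+2\eta)q_i,\qquad \mathbb P_i(T_i>2\theta)\le\frac{q_i(2\theta)-q_i}{\theta\pi_i}\le\frac{\eta\mu_i}{\theta}. \tag{2}$$

**Step 1 (Long absences are rare).** Start at a settled state $i$, and let $k\ge0$ be an integer. Consider the excursions from $i$ that begin by time $k\theta$. Their lengths, each truncated at $\theta$, sum to at most $(k+1)\theta$. By Wald's identity, their expected number is at most $(k+1)\theta/\mu_i$. By Wald's identity again and (2), the expected number of them that are longer than $2\theta$ is at most $(k+1)\eta$.

Let $\zeta$ be any stopping time. If $\zeta\le k\theta$ and the walk avoids $i$ during $(\zeta,\zeta+2\theta]$, then such a long excursion occurs. Hence

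$$\mathbb E_i\big[1-h_i(X_\zeta);\ \zeta\le k\theta\big]\le(k+1)\eta .$$

Taking $\zeta=0$ and $k=0$ shows that $i\in B_i$. Taking $\zeta=\zeta_{B_i}$, and then $\zeta=T_j$ with $k=2$, gives

$$\mathbb P_i(\zeta_{B_i}\le k\theta)\le4(k+1)\eta, \tag{3}$$

$$h_j(i)\,\big(1-h_i(j)\big)\le3\eta\qquad\text{for every state } j. \tag{4}$$

**Step 2 (Mass and depth of $B_i$).** Run the stationary chain. If it hits $i$ during $[1,\theta]$ and then stays in $B_i$ for $(k+1)\theta$ steps, it lies in $B_i$ throughout $[\theta,(k+1)\theta]$. By (3), the strong Markov property and stationarity,

$$\mathbb P_\pi(X_0,\dots,X_{k\theta}\in B_i)\ge\big(1-4(k+2)\eta\big)q_i. \tag{5}$$

On the other hand, (2) gives

$$\tfrac34\,\mathbb P_\pi(X_\theta\in B_i,\ T_i>\theta)\le\mathbb P_\pi(\theta<T_i\le3\theta)\le2\eta q_i .$$

Together with (5) for $k=0$, this yields

$$(1-8\eta)q_i\le\pi(B_i)\le(1+3\eta)q_i. \tag{6}$$

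Now take $k=\lfloor1/(8\eta)\rfloor-2\ge0.095/\eta$. The right side of (5) is at least $q_i/2$, so

$$\tau(B_i)\ge\frac{k\theta}{2(1+3\eta)}\ge\frac{\theta}{25\eta}. \tag{7}$$

For any state $j$, the strong Markov property at $T_j$ and (2) also give

$$h_i(j)\,q_j\le q_i(3\theta)\le(1+2\eta)q_i. \tag{8}$$

**Step 3 (Overlapping sets).** Let $i\ne j$ be settled, and suppose $x\in B_i\cap B_j$. From $x$, both states are hit within $2\theta$ steps with probability at least $1/2$. Conditioning on which is hit first shows that $\max(h_i(j),h_j(i))\ge1/2$. By symmetry, assume $h_j(i)\ge1/2$.

Then (4) gives $h_i(j)\ge1-6\eta$. Applying (4) with $i$ and $j$ exchanged, and then once more as stated, gives

$$h_j(i)\ge1-4\eta,\qquad h_i(j)\ge1-4\eta. \tag{9}$$

In particular, $j\in B_i$. By (8) in both directions, $q_i/q_j$ lies between $\frac{1-4\eta}{1+2\eta}$ and its reciprocal. With (6), we obtain

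$$1-14\eta\le\pi(B_i)/q_j\le1+10\eta. \tag{10}$$

By (6), this also holds when $j=i$.

**Step 4 (The family).** Enumerate the settled states, and put $B_i$ into $\mathcal W$ if it is disjoint from all sets chosen before it. For every settled $j$, the set $B_j$ meets some $B_i\in\mathcal W$, so $j\in B_i$ by Step 3. Thus $\mathcal W$ covers the settled states, and (7) proves Part 2.

Let $j\in B_i\in\mathcal W$. By (1), $\hat\pi_j(\theta)/\pi_j^\star=\pi(B_i)/q_j$. By (6) and (8), this ratio is at least $\frac34\cdot\frac{1-8\eta}{1+2\eta}\ge\frac23$. If $j$ is settled, then $j\in B_i\cap B_j$, so (10) applies. States not covered by $\mathcal W$ have $\pi_j^\star\le\pi_j\le\hat\pi_j(\theta)$. This proves Part 1.

For $j=i$, Part 3 follows from the definition of $B_i$ and (3). For any other settled $j\in B_i$, (9) gives $\mathbb P_x(T_j\le4\theta)\ge\frac34(1-4\eta)\ge\frac12$ for $x\in B_i$. Also,

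$$(1-4\eta)\,\mathbb P_j(\zeta_{B_i}\le k\theta)\le\mathbb P_i\big(\zeta_{B_i}\le(k+2)\theta\big)\le4(k+3)\eta\le16k\eta .$$

This proves Part 3.

**Step 5 (Converse).** Let $\theta'=4r\theta$. By stationarity, $q_j(2\theta')-q_j(\theta')$ is the probability of visiting $j$ during $[1,\theta']$ but not during $(\theta',2\theta']$. Split the second window into $r$ blocks of length $4\theta$, and condition on $T_j\le\theta'$.

To miss $j$ in the second window, the walk must do one of two things. It may leave $A$ within $8r\theta$ steps of $T_j$, which has probability at most $136r\eta$. Otherwise it starts every block in $A$ and misses $j$ in each, which has probability at most $2^{-r}$. So $q_j(2\theta')\le(1+136r\eta+2^{-r})\,q_j(\theta')$. ∎

**Proof of Corollary 3.2.** Call $J$ bad if $i$ is not settled at $2^J\theta_0$ and $\hat\pi_i(2^J\theta_0)\ge\Delta$. If $r\ge1$ values are bad, the last of them shows that $\Delta\le(1+\eta)^{-(r-1)}$. Hence $r\le\alpha K/2$.

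The samples lie in $[1,\theta]$. By Chernoff's bound, their average is within a factor $1\pm\eta$ of its mean, except with probability $2e^{-\eta^2N/(3\theta)}\le\alpha/2$.

Suppose neither failure occurs. If $i$ is settled, (10) gives $|\bar\pi_i-\pi_i^\star|\le15\eta\,\pi_i^\star$. Otherwise $\hat\pi_i(\theta)<\Delta$, and both $\bar\pi_i$ and $\pi_i^\star$ lie in $[0,2\Delta]$. ∎

## Appendix B. Proof of Theorem 3.4

For $s>0$, let

$$R_s=(I+sL)^{-1}=\frac1{1+s}\sum_{t\ge0}\Big(\frac s{1+s}\Big)^tP^t .$$

Both $R_s$ and $R_s^*$ are stochastic matrices with stationary distribution $\pi$, and $I-R_s=sLR_s$. Since $\langle f,Lf\rangle\ge0$,

$$\|f\|^2+s^2\|Lf\|^2\le\|(I+sL)f\|^2\le(\|f\|+s\|Lf\|)^2 .$$

It follows that $R_s$ and $sLR_s$ are contractions. By the min-max principle, the singular values $1=\nu_1(s)\ge\dots\ge\nu_n(s)$ of $R_s$ satisfy

$$\frac1{1+s\sigma_k}\le\nu_k(s)\le\frac1{\sqrt{1+s^2\sigma_k^2}} . \tag{11}$$

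We use the Dirichlet form

$$\mathcal E_s(f):=\langle f,(I-R_s)f\rangle=\tfrac12\sum_{x,y}\pi_xR_s(x,y)\big(f(x)-f(y)\big)^2\le s\|f\|\,\|Lf\|. \tag{12}$$

**Proof of (a).** Let $A_1,\dots,A_k$ be disjoint sets of depth at least $\tau=\tau_k$, and put $f_j(x)=\mathbb E_x[\zeta_{A_j}]$. Then $Lf_j=1$ on $A_j$ and $Lf_j\le0$ elsewhere. Therefore

$$\mathcal E_s(f_j)=s\langle f_j,R_sLf_j\rangle\le s\,\pi(f_j).$$

By Cauchy–Schwarz, $\|f_j\|^2\ge\pi(f_j)^2/\pi(A_j)\ge\tau\,\pi(f_j)$.

For each pair $x,y$, at most two of the $f_j$ differ at $x$ and $y$. So every $f=\sum_jc_jf_j$ satisfies

$$\mathcal E_s(f)\le2\sum_jc_j^2\,\mathcal E_s(f_j)\le(2s/\tau)\|f\|^2 .$$

With $s=\tau/6$, we get $\|R_sf\|\ge\frac23\|f\|$ on a space of dimension $k$. Hence $\nu_k(s)\ge\frac23$, and (11) gives $\tau\le3\sqrt5\,z_k\le7z_k$. ∎

Part (b) needs three lemmas. Let $\mathcal N(u)=\#\{k\ge1:\tau_k\ge u\}$. This is the largest number of disjoint sets of depth at least $u$.

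**Lemma B.1.** *If $m$ disjoint nonempty sets $A$ each satisfy $\mathcal E_t(\mathbf 1_A)\le\pi(A)/4$, then $\mathcal N(t/4)\ge m$.*

*Proof.* For each such $A$, put $F=R_t\mathbf 1_A-\frac12$ and $A'=\{F>0\}$. The sets $A'$ are disjoint, because the functions $R_t\mathbf 1_A$ sum to at most one. Markov's inequality gives $\pi(A')\le2\pi(A)$. Moreover,

$$\sum_{x\in A'}\pi_xF(x)\ge\sum_{x\in A}\pi_xF(x)=\tfrac12\pi(A)-\mathcal E_t(\mathbf 1_A)\ge\tfrac14\pi(A),$$

so $A'$ is nonempty. If $A'=\Sigma$, its depth is infinite.

Otherwise, note that $tLF=\mathbf 1_A-R_t\mathbf 1_A\le\frac12$ on $A'$, and that $F\le0$ outside $A'$. For $x\in A'$, Dynkin's formula gives

$$F(x)\le\mathbb E_x\sum_{u<\zeta_{A'}}LF(X_u)\le\frac{\mathbb E_x[\zeta_{A'}]}{2t}.$$

Hence $\tau(A')\ge2t\cdot\frac{\pi(A)/4}{2\pi(A)}=t/4$. ∎

**Lemma B.2.** $\tau_2\ge z_2/128$.

*Proof.* The reversible chain $(R_t+R_t^*)/2$ has Dirichlet form $\mathcal E_t$. Applying (12) to a mean-zero $f$ with $\|Lf\|=\sigma_2\|f\|$ shows that its spectral gap $\gamma$ is at most $t\sigma_2$.

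Cheeger's inequality [15, Chapter 13] provides a set $A$ with $0<\pi(A)\le\frac12$ and $\mathcal E_t(\mathbf 1_A)\le\sqrt{2\gamma}\,\pi(A)$. For $t=z_2/32$, Lemma B.1 applies to $A$ and its complement. ∎

**Lemma B.3.** *For every $s>0$ and every integer $j\ge1$,*

$$\mathcal N\Big(\frac s{2048}\Big)\ge\frac1{512}\sum_{k=1}^n\nu_k(s)^{4j}\Big(\nu_k(s)^2-\frac1{16}\Big).$$

*Proof.* Let $M=R_s(R_s^*R_s)^j$. For $o\in\Sigma$, put $f_o(x)=M(x,o)/\pi_o\ge0$. Since $M$ is stochastic and preserves $\pi$,

$$\pi(f_o)=1\ \text{ for all } o,\qquad \sum_o\pi_of_o(x)=1\ \text{ for all } x. \tag{13}$$

The functions $\sqrt{\pi_o}\,f_o$ are the images under $M$ of an orthonormal basis. Computing Hilbert–Schmidt norms, and using that $sLR_s$ is a contraction, we get

$$\sum_o\pi_o\|f_o\|^2=\sum_k\nu_k(s)^{4j+2},\qquad \sum_o\pi_o\,s^2\|Lf_o\|^2\le\sum_k\nu_k(s)^{4j}. \tag{14}$$

*A fractional packing.* Set $t=s/512$. Call a set $A$ *good* if it is nonempty and $\mathcal E_t(\mathbf 1_A)\le\pi(A)/8$.

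Fix $f=f_o$ and let $A_r=\{f>r\}$. Then $\int_0^\infty2r\,\pi(A_r)\,dr=\|f\|^2$. By Cauchy–Schwarz,

$$\int_0^\infty2r\,\mathcal E_t(\mathbf 1_{A_r})\,dr=\tfrac12\sum_{x,y}\pi_xR_t(x,y)\,\big|f(x)^2-f(y)^2\big|\le\sqrt{2\mathcal E_t(f)}\,\|f\| .$$

The quantity $2r\big(\pi(A_r)-8\mathcal E_t(\mathbf 1_{A_r})\big)$ is nonpositive unless $A_r$ is good. It is always at most $2$, since $r\,\pi(A_r)\le\pi(f)=1$. Let $g_o$ be the Lebesgue measure of $\{r>0:A_r\text{ is good}\}$. Integrating, and using (12) and the inequality of arithmetic and geometric means, we obtain

$$
\begin{aligned}
2g_o&\ge\|f\|^2-8\sqrt{2\mathcal E_t(f)}\,\|f\|\ \ge\ \tfrac12\|f\|^2-64\,\mathcal E_t(f)\\
&\ge\tfrac14\|f\|^2-(64t)^2\|Lf\|^2\ =\ \tfrac14\Big(\|f\|^2-\tfrac1{16}s^2\|Lf\|^2\Big).
\end{aligned}
$$

Give each good set $A$ the weight

$$w_A=\sum_o\pi_o\,\mathrm{Leb}\{r>0:\{f_o>r\}=A\}.$$

By (13), $\sum_{A\ni x}w_A\le1$ for every $x$. By (14), the total weight satisfies

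$$W=\sum_o\pi_og_o\ge\frac18\sum_k\nu_k(s)^{4j}\Big(\nu_k(s)^2-\frac1{16}\Big).$$

*Rounding.* Select each good set $A$ independently with probability $w_A/32$. For a selected $A$, let $A^\circ$ be the part of $A$ that lies in no other selected set. The sets $A^\circ$ are disjoint.

Given that $A$ is selected, each of its states is removed with probability at most $1/32$. So $\pi(A\setminus A^\circ)\le\pi(A)/16$ with probability at least $1/2$. In that case $A^\circ$ is nonempty, and

$$\langle\mathbf 1_{A^\circ},R_t\mathbf 1_{A^\circ}\rangle\ge\langle\mathbf 1_A,R_t\mathbf 1_A\rangle-2\pi(A\setminus A^\circ)\ge\tfrac34\pi(A)\ge\tfrac34\pi(A^\circ).$$

The expected number of sets $A^\circ$ that meet the hypothesis of Lemma B.1 is therefore at least $W/64$. Some outcome attains this number, so $\mathcal N(t/4)\ge W/64$. ∎

**Proof of (b).** Let $j=\lceil p\rceil$ and $\Theta=\min(\theta,z_2)$. Multiply the inequality of Lemma B.3 by $ps^{p-1}$ and integrate over $0<s\le\Theta$. The left side becomes

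$$\sum_{k\ge1}\min(\Theta,2048\,\tau_k)^p\le2048^p\sum_{k\ge1}\min(\Theta,\tau_k)^p .$$

On the right side, write $\phi_k(s)=\nu_k(s)^{4j}\big(\nu_k(s)^2-\frac1{16}\big)$. By (11),

$$
\phi_k(s)\ge\begin{cases}\frac3{16}\,16^{-j}, & s\le z_k,\\[2pt] 0, & z_k<s\le3z_k,\\[2pt] -\frac1{16}(z_k/s)^{4j}, & s>3z_k .\end{cases}
$$

The third range meets $(0,\Theta]$ only if $z_k<\Theta$. Since $p\le j$, the loss from that range is at most

$$\frac1{16}\int_{3z_k}^\infty ps^{p-1}\Big(\frac{z_k}s\Big)^{4j}ds=\frac{z_k^p}{16}\cdot\frac p{4j-p}\cdot3^{p-4j}\le\frac{16^{-j}}{48}\,z_k^p .$$

Therefore $\int_0^\Theta ps^{p-1}\phi_k(s)\,ds\ge\frac16\,16^{-j}\min(\Theta,z_k)^p$ for every $k$. Because $j\le2p$, there is an absolute constant $C_1$ with

$$\sum_{k\ge1}\min(\Theta,z_k)^p\le C_1^p\Big(\Theta^p+\sum_{k\ge2}\min(\theta,\tau_k)^p\Big).$$

For $k\ge2$, we have $\min(\Theta,z_k)=\min(\theta,z_k)$. By Lemma B.2, $\Theta\le128\min(\theta,\tau_2)$. This proves (b).

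The norm comparison follows from (a) and (b) with $\theta=\infty$. For $p=\infty$, let $p\to\infty$. ∎

## Appendix C. Proof of Theorem 3.3

Let $\rho=\theta/(1+\theta)$. Let $G$ be independent of the chain, with $\mathbb P(G>t)=\rho^t$ for integers $t\ge0$. Put $q=q_i(\theta)$ and $\bar q=\mathbb E[q_i(G)]$. The renewal equation and (1) give

$$R_\theta(i,i)=\frac{1-\rho}{1-\mathbb E_i[\rho^{T_i}]}=\frac1{\mathbb E_i[\min(T_i,G)]}=\frac{\pi_i}{\bar q}.$$

We have $\mathbb E[G]=\theta+1$, $\mathbb P(G\le\theta)\ge\frac12$ and $\mathbb P(G\ge\theta)\ge1/e$. Since $q_i$ is concave, nondecreasing and at most one,

$$\bar q\le q_i(\theta+1)\le2q,\qquad 1-\bar q\ge\tfrac12(1-q),\qquad \bar q\ge q/e .$$

Since $\hat\pi_i(\theta)=\pi_i/q$, it follows that

$$\hat\pi_i(\theta)-\pi_i\le4\big(R_\theta(i,i)-\pi_i\big),\qquad \hat\pi_i(\theta)\ge R_\theta(i,i)/e. \tag{15}$$

The trace of a matrix is at most the sum of its singular values. So (11) and (15) give

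$$\sum_i\hat\pi_i(\theta)-1\le4\sum_{k\ge2}\nu_k(\theta)\le\frac4\theta\sum_{k\ge2}\min(z_k,\theta).$$

Theorem 3.4(b) with $p=1$ yields the upper bound.

If the chain is reversible, the $\sigma_k$ are the eigenvalues of $L$. By (15) and Theorem 3.4(a),

$$\sum_i\hat\pi_i(\theta)\ge\frac1e\sum_{k\ge1}\frac1{1+\theta\sigma_k}\ge\frac1{2e}\sum_{k\ge1}\min\Big(1,\frac{z_k}\theta\Big)\ge\frac1{14e}\sum_{k\ge1}\min\Big(1,\frac{\tau_k}\theta\Big).$$

Since $14e<39$, the lower bound follows. ∎
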